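# A note on the number of components of sampled chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample approximation of a chance constraint $P(h(x)\ge g(\xi))\ge p$, where $h$ is a continuous linear mapping on a Banach space and $p\in(0,1)$ is fixed. Henrion showed that the feasible set is connected under every distribution if the components of $h$ are positively linearly independent. Let $r$ be the rank of those components which take part in a positive linear dependence. If $r\ge2$ and the distribution satisfies a smoothness and nondegeneracy condition, we prove that the set obtained from $N$ independent scenarios has asymptotically $cN^{r-1}$ connected components, with $c>0$. This happens even when the true feasible set is convex. A law of the same order holds for every Betti number of degree less than $r$. For two-sided storage level constraints with a positive logconcave inflow density, all constants are given by an explicit integral. The case $r=1$ and limiting examples are also treated.

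## 1 Introduction

A chance constraint $P(h(x)\ge g(\xi))\ge p$ is often handled by drawing $N$ scenarios of $\xi$ and requiring the inequalities for at least $pN$ of them. Feasibility and consistency of the resulting solutions are well understood (e.g. [4], [11]). Geometric properties need not survive the sampling. For instance, the convexity theorems of Prékopa [16] concern logconcave distributions and do not apply to empirical ones.

Connectedness has a better chance. Henrion [9] proved it under a constraint qualification on $h$ alone, so that his theorem covers every sample. For linear $h$, the qualification means positive linear independence of the components. It fails as soon as some quantity is bounded from both sides, and [9] shows by a two-point distribution that connectedness may then be lost. This leaves open what happens for a large sample from a well-behaved distribution, such as a normal one.

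The purpose of this note is to show that the sampled set then splits into many pieces, and to count them. The growth exponent is determined by an integer $r$ which measures the failure of the constraint qualification. For $r\ge2$ and under the regularity condition (3) below, the Betti numbers of degrees $0,\dots,r-1$ all obey a law of large numbers of exact order $N^{r-1}$ (Theorem 3). For a reservoir with upper and lower level bounds over $s\ge2$ periods and a positive logconcave inflow density, we have $r=s$. The limits are then $\binom{s-1}{q}c$ with an explicit $c>0$ (Theorem 4).

We know of no earlier asymptotic count of these components. Worst-case bounds for local minima of linear programs with violated constraints can be found in [5], [7], and the expected number of vertices of a level in a random arrangement of great spheres is estimated in [6]. The coverage results of [17] concern a fixed multiplicity and shrinking balls. Our localization follows Nazarov and Sodin [13] and uses the approximate additivity of Betti numbers as in [10]. The local model in the storage problem is a sum of independent random walks. For two walks this is essentially the height function of corner percolation [14], [12], and Defant and Kravitz [8] computed the density of regions in the unbiased case. For any number of walks with arbitrary drifts, we use the Künneth computation for filtered complexes from [15]. Persistence statistics of a single Brownian motion with drift were obtained in [2].

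We now collect the tools needed. Homology is taken over a fixed field. We write $b_q$ for the $q$-th Betti number of a space or a pair, and $b=\sum_q b_q$. The reduced numbers are $\tilde b_0=\max\{b_0-1,0\}$ and $\tilde b_q=b_q$ for $q\geq1$. Polyhedra need not be convex. For a finite cell complex, or a pair of such, $b$ is at most the number of cells. For compact polyhedra $S'\subseteq S\subseteq T$, the sequence of the pair and the Mayer–Vietoris sequence give

$$|b_q(S)-b_q(S,S')|\le b(S'),\qquad b(S,S')\le b(S)+b(S'),\qquad b(S)\le b(T)+b\big(S\cap\operatorname{cl}(T\setminus S)\big).\tag{1}$$

**Theorem 1 (local limit theorem, cf. [3])** *Let $V_n$ be a sum of $n$ independent vectors with law $\rho$ on $\{0,1\}^d$, and let $\phi_\rho$ be the centered normal density with the covariance of $\rho$. Then*
$$n^{d/2}P(V_n=v)-\phi_\rho\big((v-EV_n)/\sqrt n\big)\to0,$$
*uniformly in $v\in\mathbb Z^d$ and in all $\rho$ whose $2^d$ weights exceed a fixed positive number.*

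The uniformity in $\rho$ comes with the usual proof by Fourier inversion, since these laws satisfy a common bound $|\hat\rho(\omega)|\le e^{-c\|\omega\|^2}$ on $[-\pi,\pi]^d$.

A *filtered complex* is a finite-dimensional chain complex $\mathcal C$ with decreasing subcomplexes $\mathcal C^k$, $k\in\mathbb Z$, equal to $\mathcal C$ for small $k$ and to $0$ for large $k$. The *level* of a nonzero chain is the largest $k$ for which it lies in $\mathcal C^k$.

**Theorem 2 (Barannikov [1])** *Every filtered complex is a direct sum of filtered complexes, each spanned either by a single cycle or by a pair $e,\partial e$ with $\partial e\neq0$.*

The *degree* of a pair is that of $\partial e$, and its *length* is the level of $\partial e$ minus the level of $e$. A pair of degree $q$ and length $\ell$ contributes $1$ to $\dim H_q(\mathcal C^k)$ for exactly $\ell$ values of $k$, and nothing otherwise.

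## 2 Result

Let $X$ be a Banach space, let $h:X\to\mathbb R^m$ be continuous and linear with nonzero components, and let $p\in(0,1)$. Let $\eta^1,\eta^2,\dots$ be independent copies of the random vector $\eta=g(\xi)$, and put $k_N=\lceil pN\rceil$. The true and the sampled feasible sets are

$$M=\{x\mid P(h(x)\ge\eta)\ge p\},\qquad M_N=\big\{x\mid \#\{j\le N: h(x)\ge\eta^j\}\ge k_N\big\}.\tag{2}$$

Let $I$ be the set of indices $i$ for which some relation $\sum_j\mu_jh_j=0$ has $\mu\ge0$ and $\mu_i>0$. We call
$$r=\dim\operatorname{span}\{h_i\mid i\in I\}$$
the *defect* of $h$. The constraint qualification of [9] holds exactly when $r=0$, and then $M_N$ is always connected.

Let $r\ge1$. Choose a continuous linear surjection $H:X\to\mathbb R^r$ and vectors $a_i\in\mathbb R^r$ with $h_i(x)=a_i\cdot Hx$ for $i\in I$. Let $A$ be the matrix with rows $a_i$, and let $F$ be the distribution function of $(\eta_i)_{i\in I}$. On $\mathbb R^r$ put
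$$\varphi(x)=F(Ax),\qquad\lambda_i(x)=\partial_iF(Ax),\qquad\Sigma=\{x\mid\varphi(x)=p\}.$$
Our regularity condition is

$$F\text{ is }C^1\text{ near }\operatorname{Im}A,\qquad\Sigma\ne\emptyset,\qquad\nabla\varphi\ne0\ \text{ and }\ \lambda_i>0\ (i\in I)\ \text{ on }\Sigma.\tag{3}$$

It does not require $\eta$ to have a density. This matters for two-sided constraints, where $\eta$ is concentrated on an affine subspace.

For $\lambda\in(0,\infty)^I$, let $\Pi_i$ be independent right-continuous Poisson counting processes on $\mathbb R$ with rates $\lambda_i$ and $\Pi_i(0)=0$. For $L\in\mathbb N$ put

$$Q_L=[-L/2,L/2]^r,\qquad Z(u)=\sum_{i\in I}\Pi_i(a_i\cdot u),\qquad S_k=\{u\in Q_L\mid Z(u)\ge k\}.$$

For a nonnegative function $\Phi$ of polyhedra in $Q_L$, write $[\Phi]_L(\lambda)=E\sum_{k\in\mathbb Z}\Phi(S_k)$. Surface measure is denoted by $\mathcal H^{r-1}$.

**Theorem 3** *Assume that $r\ge2$ and that (3) holds. For $0\le q\le r-1$ and $\lambda\in(0,\infty)^I$, the limit*
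$$\gamma_q(\lambda)=\lim_{L\to\infty}L^{-r}[\tilde b_q]_L(\lambda)$$
*exists, and*

$$\frac{b_q(M_N)}{N^{r-1}}\ \longrightarrow\ c_q:=\int_\Sigma\frac{\gamma_q(\lambda(x))}{\|\nabla\varphi(x)\|}\,d\mathcal H^{r-1}(x)\qquad\text{in }L^1.\tag{4}$$

*Moreover, $0<c_q<\infty$ and $c_q=c_{r-1-q}$, while $b_q(M_N)=0$ for $q\ge r$. In particular, the probability that $M_N$ is connected tends to zero.*

**Proof.** The letters $c,C$ denote positive constants which may change from line to line, and $\mathbf 1=(1,\dots,1)$.

*Step 1: reduction to $\mathbb R^r$.* This step is also valid for $r=1$. By Tucker's theorem of the alternative, there are nonnegative vectors $h(v)\in\operatorname{Im}h$ and $\mu\in(\operatorname{Im}h)^\perp$ with $h(v)+\mu>0$. The definition of $I$ forces $\mu$ to have support $I$ and $h(v)$ to have the complementary support. Scale $v$ so that $h_i(v)\ge1$ for $i\notin I$.

Let $M_N'\supseteq M_N$ be defined as in (2), using only the rows in $I$. Put
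$$\vartheta(x)=\max\big(\{0\}\cup\{\eta_i^j-h_i(x)\mid i\notin I,\ j\le N\}\big).$$
The homotopy $x\mapsto x+t\vartheta(x)v$, $0\le t\le1$, preserves both sets and finally maps $M_N'$ into $M_N$. Hence they are homotopy equivalent. Also, $M_N'$ is homeomorphic to $\ker H\times H(M_N')$.

We may therefore assume that $X=\mathbb R^r$, $I=\{1,\dots,m\}$ and $h=A$, where $A$ is injective and

$$\sum_i\mu_ia_i=0,\qquad\mu_i\ge2\quad(i=1,\dots,m).\tag{5}$$

Then $\min_i a_i\cdot x\le-c\|x\|$. Thus $\varphi$ vanishes at infinity, $\Sigma$ is a compact $C^1$ hypersurface, and $M_N$ is a compact polyhedron in $\mathbb R^r$. In particular $b_q(M_N)=0$ for $q\ge r$.

*Step 2: approximate additivity.* For a compact polyhedron $S$ in a cube $Q$, put $\Psi(S)=0$ if $S\in\{\emptyset,Q\}$. Otherwise put
$$\Psi(S)=1+\sum_\tau b(S\cap\tau,S\cap\partial\tau),$$
where $\tau$ runs through the proper faces of $Q$. Let a cube $B$ be divided by a regular grid into closed cubes $Q$, and let $S\subseteq B$ be a compact polyhedron. We claim that

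$$\Big|\tilde b_q(S)-\sum_Q\tilde b_q(S\cap Q)\Big|\le7\psi,\qquad\psi:=\sum_Q\Psi(S\cap Q).\tag{6}$$

Call $Q$ *mixed* if $S\cap Q\notin\{\emptyset,Q\}$. If no cube is mixed, then $S\in\{\emptyset,B\}$ and (6) is trivial. Otherwise $\psi\ge1$. Let $W$ be the union of the boundaries of the mixed cubes, and let $G$ be the union of the cubes contained in $S$.

Filtering by the dimension of faces gives $b(S\cap W')\le\psi$ for every subcomplex $W'$ of $W$. It also gives $b(S\cap\partial Q)\le\Psi(S\cap Q)$ for mixed $Q$. Since $G\cap\operatorname{cl}(B\setminus G)=G\cap W$, (1) yields $b(G)\le1+\psi$ and $b(G,G\cap W)\le1+2\psi$. By excision,
$$b_q(S,S\cap W)=b_q(G,G\cap W)+\sum_{Q\text{ mixed}}b_q(S\cap Q,S\cap\partial Q).$$
By (1), $b_q(S)$ therefore differs from $\sum_{Q\text{ mixed}}b_q(S\cap Q)$ by at most $1+4\psi$. Passing to reduced numbers costs at most $1+\psi$, which proves (6).

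*Step 3: existence of $\gamma_q$.* Put $R=L\max_i\|a_i\|_1$, so that $\|Au\|_\infty<R$ on $Q_L$. Let $n$ be the total number of jumps of the $\Pi_i$ in $[-R,R]$. At most $n$ of the sets $S_k$ differ from both $\emptyset$ and $Q_L$.

Let $T$ be a proper face of $Q_L$ or the boundary of one. The hyperplanes on which $Z$ jumps divide $T$ into at most $C(1+n)^{r-1}$ cells. Every point $u$ has a neighborhood on which $Z\ge Z(u)-m$. Hence a given cell lies in $S_k\cap\operatorname{cl}(T\setminus S_k)$ for at most $m$ values of $k$. As $b(T)\le2$ and $r\ge2$, (1) gives $\sum_k\Psi(S_k)\le C(1+n)^{r-1}$. Consequently

$$[\Psi]_L(\lambda)\le CL^{r-1},\tag{7}$$

with $C$ independent of $L$ and uniform for bounded $\lambda$.

Put $\gamma_q^L=L^{-r}[\tilde b_q]_L$. Divide $Q_{LL'}$ into translates of $Q_L$, apply (6) to each superlevel set of $Z$, and sum over $k$. Since $Z$ is integer-valued and has stationary increments, (7) gives $|\gamma_q^{LL'}-\gamma_q^L|\le C/L$. Thus $|\gamma_q^L-\gamma_q^{L'}|\le C/L+C/L'$, the limit $\gamma_q$ exists, and

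$$|\gamma_q^L-\gamma_q|\le C/L.\tag{8}$$

In particular $\gamma_q$ is bounded for bounded $\lambda$, so $c_q<\infty$.

*Step 4: positivity.* For $S\subseteq Q_L$, put $b_q^\circ(S)=\tilde b_q(S)$ if $S\cap\partial Q_L=\emptyset$, and $b_q^\circ(S)=0$ otherwise. Reduced Betti numbers are superadditive over disjoint parts which are both open and closed. Subdividing as in Step 3, we obtain $\gamma_q\ge L^{-r}[b_q^\circ]_L$ for every $L$. We show that the right-hand side is positive for some $L$.

Number the rows so that $a_1,\dots,a_r$ are linearly independent, and use $v_i=a_i\cdot u$, $i\le r$, as coordinates. Put $d(u)=\sum_{i\le r}\big||v_i|-1\big|$ and choose $L$ with $\{d\le r\}\subset\operatorname{int}Q_L$. Define
$$f_i(t)=\mu_it+1-\big||t|-1\big|\quad(i\le r),\qquad f_i(t)=\mu_it\quad(i>r).$$
By (5), these are increasing homeomorphisms of $\mathbb R$ fixing $0$, and $\sum_if_i(a_i\cdot u)=r-d(u)$.

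Let $\kappa=2m+1$. With positive probability, each $\Pi_i$ has exactly one jump in each interval $\{t\mid j<\kappa f_i(t)\le j+1\}$, $j\in\mathbb Z$, which meets $[-R,R]$. Then $|\Pi_i-\kappa f_i|\le1$ on $[-R,R]$, so $|Z-\kappa(r-d)|\le m$ on $Q_L$. For $k=\kappa(r-q)-m$ this gives
$$\{d\le q\}\subseteq S_k\subseteq\{d<q+1\}.$$
The left-hand set contains the $q$-sphere $\partial([-1,1]^{q+1})\times\{1\}^{r-q-1}$. The right-hand set misses $\partial Q_L$ and the subspace $\{v_1=\dots=v_{q+1}=0\}$. The sphere is nontrivial in the reduced homology of the complement of this subspace. Hence $b_q^\circ(S_k)\ge1$, and so $[b_q^\circ]_L>0$ and $c_q>0$.

*Step 5: symmetry.* If $S_k\notin\{\emptyset,Q_L\}$, Alexander duality in the sphere $Q_L/\partial Q_L$ gives
$$b_q(S_k,S_k\cap\partial Q_L)=\tilde b_{r-1-q}(\operatorname{int}Q_L\setminus S_k)=\tilde b_{r-1-q}(Q_L\setminus S_k).$$
Therefore $\tilde b_q(S_k)\le\tilde b_{r-1-q}(Q_L\setminus S_k)+\Psi(S_k)$ for every $k$.

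Using left limits, put $Z^\varepsilon(u)=\sum_i\Pi_i((a_i\cdot u+\varepsilon)-)$. As $\varepsilon\downarrow0$, the sets $Q_L\cap\{Z^\varepsilon<k\}$ increase to $Q_L\setminus S_k$ and eventually contain each of its compact subsets. The homology of $Q_L\setminus S_k$ is thus the direct limit of theirs, and its Betti numbers are at most the lower limits of theirs.

Up to an additive integer, $u\mapsto-Z^\varepsilon(-u)$ has the law of $Z$. Fatou's lemma now gives $[\tilde b_q]_L\le[\tilde b_{r-1-q}]_L+[\Psi]_L$. By (7), $\gamma_q\le\gamma_{r-1-q}$. Exchanging the indices gives equality.

*Step 6: passage from the sample to the Poisson model.* Fix $L$, write $Q=Q_L$, and let $\Phi$ be one of $\tilde b_q,b_q^\circ,\Psi$. These functions vanish on $\emptyset$ and $Q$. On a closed union of cells of an arrangement of $n$ hyperplanes in $Q$, they are at most $C(1+n)^r$. They depend only on its combinatorial type, which ensures measurability. Put
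$$Y_N(x)=\Phi\big(Q\cap N(M_N-x)\big).$$
We prove that, for every continuous $\chi\ge0$ with compact support,

$$T_N:=N\int\chi\,Y_N\,dx\ \longrightarrow\ T_\infty:=\int_\Sigma\chi\,\frac{[\Phi]_L(\lambda)}{\|\nabla\varphi\|}\,d\mathcal H^{r-1}\qquad\text{in }L^1.\tag{9}$$

Put $w=R/N$. If $Y_N(x)\ne0$, then at least $k_N$ scenarios lie below $Ax+w\mathbf 1$ and fewer than $k_N$ lie below $Ax-w\mathbf 1$. By Hoeffding's inequality, this has exponentially small probability, uniformly on compact sets disjoint from $\Sigma$. Since $Y_N\le CN^r$, (9) holds if the support of $\chi$ misses $\Sigma$.

By a partition of unity, we may assume that $\chi$ is supported in a small open ball $U$ around a point of $\Sigma$, with the following properties:

- The map $x\mapsto(\theta,\varphi(x)-p)$ is a $C^1$ chart on $U$, where $\theta$ consists of $r-1$ of the coordinates of $x$.
- The closure of $AU$ lies in the interior of a compact box in $\mathbb R^m$ on which $F$ is $C^1$, all $\partial_iF\ge c$, and $|F-p|\le\frac12\min\{p,1-p\}$.

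We show that $ET_N\to T_\infty$ and $ET_N^2\to T_\infty^2$, which implies (9).

Let $x,x'\in U$ have chart coordinates $(\theta,t/\sqrt N)$ and $(\theta',t'/\sqrt N)$, and put $y=Ax$, $y'=Ax'$. Let $f$ be the product of $\chi$ and the absolute Jacobian of the inverse chart, extended by zero. Then

$$ET_N^2=\int f(\theta,t/\sqrt N)\,f(\theta',t'/\sqrt N)\;N\,E[Y_N(x)Y_N(x')]\;d\theta\,dt\,d\theta'dt'.\tag{10}$$

Call a scenario $\eta$ *near $x$ through $i$* if $\eta\le y+w\mathbf 1$ and $\eta_i>y_i-w$. A scenario which is near $x$ through no index is satisfied either everywhere or nowhere on $x+Q/N$. The number $n$ of scenarios near $x$ or $x'$ is binomial with bounded mean. Hence $Ee^{Cn}$ is bounded, uniformly in $x,x',N$, for every fixed $C$.

Let $\mathcal G$ be generated by the indices and values of these $n$ scenarios. Let $D_l$ be the set of $u\in Q$ such that $x+u/N$ satisfies at least $l$ of them, and define $D_l'$ likewise for $x'$. Let $V,V'$ be the numbers of remaining scenarios satisfied at $x,x'$. Then

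$$E[Y_N(x)Y_N(x')\mid\mathcal G]=\sum_{l,l'=1}^n\Phi(D_l)\Phi(D'_{l'})\,P_{ll'},\qquad P_{ll'}=P(V=k_N-l,\ V'=k_N-l'\mid\mathcal G).\tag{11}$$

Given $\mathcal G$, the vector $(V,V')$ is a sum of $N-n$ independent vectors with a law $\rho$ on $\{0,1\}^2$. This law is within $O(1/N)$ of the law of $(1_{\eta\le y},1_{\eta\le y'})$. With $y\wedge y'$ denoting the componentwise minimum, the two indicators differ with probability
$$F(y)+F(y')-2F(y\wedge y')\ge c\|y-y'\|_1\ge c\|\theta-\theta'\|.$$
For large $N$ it follows that

$$\rho_{00},\rho_{11}\ge c,\qquad1+N\delta\ge cN\|\theta-\theta'\|,\qquad\text{where }\delta=\rho_{10}+\rho_{01}.\tag{12}$$

*(a) An integrable majorant.* Suppose that $n\le N/2$ and, by symmetry, $\rho_{10}\ge\delta/2$. Then
$$|\hat\rho(\omega)|^2\le1-c\sin^2\frac{\omega_1+\omega_2}2-c\,\delta\sin^2\frac{\omega_1}2 .$$
Split the sum $(V,V')$ into two halves. By Fourier inversion, every point probability of either half is at most $CN^{-1/2}(1+N\delta)^{-1/2}$.

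If the sum is at distance $\Delta$ from its mean in the maximum norm, then one half is at distance at least $\Delta/2$ from its mean. Apply Hoeffding's inequality to that half and the point bound to the other. This gives
$$P_{ll'}\le CN^{-1/2}(1+N\delta)^{-1/2}e^{-c\Delta^2/N},\qquad\Delta\ge\sqrt N\max\{|t|,|t'|\}-C(1+n).$$
Using (12) and $e^{-cz^2}\le Ce^{-z}$, we obtain

$$NP_{ll'}\le Ce^{Cn}\,\|\theta-\theta'\|^{-1/2}e^{-\max\{|t|,|t'|\}}.\tag{13}$$

For $n>N/2$, (13) holds trivially because $|t|,|t'|\le\sqrt N$. By (11), the integrand of (10) is therefore at most $C\|\theta-\theta'\|^{-1/2}e^{-\max\{|t|,|t'|\}}$. This is integrable, since $\theta,\theta'$ range over a bounded set of dimension $r-1\ge1$.

*(b) The limit of the integrand.* Call $(\theta,t,\theta',t')$ *exceptional* for $N$ if $|y_i-y_i'|<2w$ for some $i$. For fixed $x$, this confines $x'$ to slabs of volume $O(1/N)$. These have measure $O(N^{-1/2})$ in the variables $(\theta',t')$. The integral of any fixed integrable function over the exceptional set thus tends to zero. By (a), we may disregard this set.

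Fix $\theta\ne\theta'$ and $t,t'$, and let $N\to\infty$ through nonexceptional values. Then $x,x'$ converge to distinct points $\sigma,\sigma'\in\Sigma$. No scenario is near both $x$ and $x'$ through the same index.

Suppose that a scenario is near through two different indices $i,j$, at the same point or at different points. Then for some $\bar y\in\{y,y',y\wedge y'\}$,
$$\eta\le\bar y+w\mathbf 1,\qquad\eta_i>\bar y_i-w,\qquad\eta_j>\bar y_j-w.$$
The probability of this event is a mixed second difference of $F$ with step $2w$. It is $o(1/N)$ by uniform continuity of $\partial_iF$. With probability tending to one, no scenario of the sample is of this kind.

To a scenario near $x$ through $i$ only, attach the mark $z=N(\eta_i-y_i)\in(-R,R]$. For $u\in Q$, it is satisfied at $x+u/N$ exactly when $a_i\cdot u\ge z$. The mark has the subprobability density
$$N^{-1}\partial_iF(y_1-w,\dots,y_i+z/N,\dots,y_m-w)=N^{-1}\big(\lambda_i(\sigma)+o(1)\big),$$
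uniformly in $z$. The same holds at $x'$. By the Poisson approximation of binomial point processes, the $2m$ sets of marks converge jointly in total variation to independent Poisson processes on $(-R,R]$, with rates $\lambda_i(\sigma)$ and $\lambda_i(\sigma')$.

Scenarios near $x'$ only merely shift the index $l$ of $D_l$, and conversely. Hence $\sum_l\Phi(D_l)$ and $\sum_l\Phi(D_l')$ converge in law to independent variables with means $[\Phi]_L(\lambda(\sigma))$ and $[\Phi]_L(\lambda(\sigma'))$.

The law $\rho$ converges to a law $\rho^*$ whose marginals both have mean $p$. Thus $\rho^*_{10}=\rho^*_{01}$, and all four weights are positive by (12). Theorem 1 gives $NP_{ll'}\to\phi_{\rho^*}(t,t')$, uniformly for bounded $n$. The exponential moments of $n$ and (13) provide uniform integrability in (11), so
$$N\,E[Y_N(x)Y_N(x')]\to[\Phi]_L(\lambda(\sigma))\,[\Phi]_L(\lambda(\sigma'))\,\phi_{\rho^*}(t,t').$$

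The density $\phi_{\rho^*}$ integrates to one in $(t,t')$. Moreover, $f(\theta,0)\,d\theta=\chi\,d\mathcal H^{r-1}/\|\nabla\varphi\|$ on $\Sigma$. Dominated convergence in (10) now yields $ET_N^2\to T_\infty^2$.

The same argument with a single point gives $\sqrt N\,EY_N(x)\le Ce^{-|t|}$ and $\sqrt N\,EY_N(x)\to[\Phi]_L(\lambda(\sigma))\phi(t)$, where $\phi$ is the centered normal density of variance $p(1-p)$. Hence $ET_N\to T_\infty$, and (9) follows.

*Step 7: conclusion.* Choose $t_*$ with $P(\eta_i\le t_*)<p/2$ for all $i$. The compact set $K=\{x\mid Ax\ge t_*\mathbf 1\}$ contains $\Sigma$. By Hoeffding's inequality, it contains $M_N$ outside an event of exponentially small probability. Take $\chi=1$ on a neighborhood of $K$.

Apply (6) to $M_N$ with a grid of mesh $L/N$, and average over all shifts of the grid. If $M_N\subseteq K$ and $N$ is large, this gives
$$\big|N^{1-r}\tilde b_q(M_N)-L^{-r}T_N(\tilde b_q)\big|\le7L^{-r}T_N(\Psi),$$
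where the argument of $T_N$ indicates the choice of $\Phi$. All these quantities are bounded by a fixed power of $N$, so the event $M_N\not\subseteq K$ is negligible in expectation. From (7), (8) and (9) we get
$$\limsup_{N\to\infty}E\big|N^{1-r}b_q(M_N)-c_q\big|\le C/L,$$
with $C$ independent of $L$. Letting $L\to\infty$ proves (4). ∎

Theorem 3 is compatible with the consistency of sample approximations. In the reduced space, the Glivenko–Cantelli theorem shows that $M_N$ eventually agrees with $\{\varphi\ge p\}$ outside any fixed neighborhood of $\Sigma$. The additional components arise in a thin layer around $\Sigma$. By the identity $c_0=c_{r-1}$, the bounded infeasible cavities are asymptotically as numerous as the feasible components.

## 3 Two-sided probabilistic storage level constraints

We take the reservoir model of [9] and add a lower bound on the level. Let $0=t_0<\dots<t_s=T$. Let $\xi_i$ be the inflow during $[t_{i-1},t_i]$, and let $x\in L^\infty[0,T]$ be the extraction rate. Put
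$$\zeta_i=\xi_1+\dots+\xi_i,\qquad(Hx)_i=\int_0^{t_i}x(\tau)\,d\tau.$$
For an initial level $l_0$ and bounds $\underline l<\bar l$, the constraint is

$$P\big(\underline l\le l_0+\zeta_i-(Hx)_i\le\bar l,\quad i=1,\dots,s\big)\ge p.\tag{14}$$

With the upper bound alone, the defect is zero. With both bounds, $h=(H,-H)$ has defect $s$, and
$$\varphi(z)=P(\zeta\in z+D),\qquad D=[\underline l-l_0,\bar l-l_0]^s.$$
Let $\alpha_i(z)$ and $\beta_i(z)$ be the integrals of the density of $\zeta$ over the upper and the lower facet of $z+D$ in direction $i$. For positive numbers $\alpha\neq\beta$ put

$$\nu_n(\alpha,\beta)=\frac{(\alpha\beta)^n(\alpha-\beta)^2}{(\alpha^n-\beta^n)(\alpha^{n+1}-\beta^{n+1})},\qquad\nu_n(\alpha,\alpha)=\frac{\alpha}{n(n+1)}.$$

**Theorem 4** *Let $s\ge2$, let $\xi$ have a positive logconcave density on $\mathbb R^s$, and let $0<p<\max\varphi$. Then the set $M$ defined by (14) is convex, whereas for $0\le q\le s-1$,*
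$$\frac{b_q(M_N)}{N^{s-1}}\ \longrightarrow\ \binom{s-1}{q}\int_\Sigma\ \sum_{n=1}^\infty\ \prod_{i=1}^s\nu_n\big(\alpha_i(z),\beta_i(z)\big)\ \frac{d\mathcal H^{s-1}(z)}{\|\alpha(z)-\beta(z)\|}\ >0\qquad\text{in }L^1.$$

**Proof.** The density of $\zeta$ is positive and logconcave, hence continuous. Near $\operatorname{Im}A$, the function $F$ is its integral over a nondegenerate bounded box, considered as a function of the box limits. Thus $F$ is $C^1$ there, its partial derivatives on $\operatorname{Im}A$ are $\alpha_i,\beta_i>0$, and $\nabla\varphi=\alpha-\beta$.

By Prékopa's theorem [16], $\varphi$ is logconcave. So $M$ is convex and $\nabla\varphi$ vanishes only at maximizers. Since $\varphi$ vanishes at infinity, (3) holds. By Theorem 3, it remains to show for arbitrary positive rates that

$$\gamma_q=\binom{s-1}q\sum_{n\ge1}\prod_{i=1}^s\nu_n(\alpha_i,\beta_i).\tag{15}$$

The rows of $A$ are the unit vectors and their negatives. Therefore $Z(u)=\sum_iW_i(u_i)$ with independent walks $W_i$, which jump up at rate $\alpha_i$ and down at rate $\beta_i$. At a jump, $W_i$ takes the larger of the two values.

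Subdivide $[-L/2,L/2]$ at the jumps of $W_i$, and filter its cellular chain complex by the sets $\{W_i\ge k\}$. By Theorem 2, it splits into one single cycle of level $\max W_i$ and some pairs of degree zero. Let $B_i(n)$ be the number of pairs of length at least $n$. The cellular complex of $Q_L$, filtered by the $S_k$, is the tensor product of these $s$ complexes, with levels adding.

Consider two pairs $(e,\partial e)$ and $(e',\partial e')$ of degrees $j,j'$ and lengths $\ell\le\ell'$. As in [15, Example 2.8], their product splits into the pairs
$$(e\otimes\partial e',\ \partial e\otimes\partial e')\qquad\text{and}\qquad(e\otimes e',\ \partial(e\otimes e')).$$
Both have length $\ell$, and their degrees are $j+j'$ and $j+j'+1$. By induction, a product of $j$ pairs of degree zero splits into $\binom{j-1}q$ pairs of each degree $q$, all having the smallest of the $j$ lengths. Multiplication by a single cycle only shifts levels.

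The product of all $s$ single cycles accounts exactly for the difference between $b_0(S_k)$ and $\tilde b_0(S_k)$. Using $\min_i\ell_i=\sum_{n\ge1}\prod_i1_{\ell_i\ge n}$, we arrive at

$$\sum_k\tilde b_q(S_k)=\sum_{\emptyset\ne J\subseteq\{1,\dots,s\}}\binom{|J|-1}q\sum_{n\ge1}\prod_{i\in J}B_i(n).\tag{16}$$

We next compute $\lim EB_i(n)/L$, dropping the index $i$. As $k$ decreases, components of $\{W\ge k\}$ are born at locally maximal plateaus. When components merge, let the one with the highest maximum survive, with ties decided in favor of the leftmost. The lifetimes of the other components are the positive lengths of the pairs.

A plateau of height $k$ entered by an upward jump thus counts in $B(n)$ precisely if both of the following hold:

- To its left, the walk, starting from $k-1$, reaches $k-n$ before $k$.
- To its right, the walk, starting from $k$, reaches $k-n$ before $k+1$.

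The only exceptions are plateaus for which an end of the interval is reached before these alternatives are decided. For fixed $n$ their expected number is bounded in $L$, since the exit times have finite means.

Seen from an upward jump, the past and the future are independent walks. By the gambler's ruin formula, the two events have probabilities
$$\frac{1-\beta/\alpha}{1-(\beta/\alpha)^n}\qquad\text{and}\qquad\frac{1-\alpha/\beta}{1-(\alpha/\beta)^{n+1}},$$
or $1/n$ and $1/(n+1)$ if $\alpha=\beta$. Multiplication by the rate $\alpha$ gives $EB(n)/L\to\nu_n(\alpha,\beta)$.

Finally, $\sum_nB(n)=\sum_k\tilde b_0(\{W\ge k\})$ is at most the number of upward jumps. Hence $\sum_nEB(n)\le\alpha L$, and $EB(n)\le\alpha L/n$ by monotonicity. Take expectations in (16), use independence, and divide by $L^s$. The terms with $|J|<s$ tend to zero. In the remaining term, the $n$-th summand is at most $Cn^{-s}$. Dominated convergence gives (15). ∎

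To leading order, $M_N$ thus has the Betti numbers of a disjoint union of $(s-1)$-dimensional tori. For $s=2$ and all rates equal to $1/2$, (15) gives $\gamma_0=(\pi^2-9)/12$, the constant found in [8]. Theorem 4 is asymptotic in $N$, and its constant can be small when the level bounds are far apart compared with the spread of the inflow.

The splitting persists under restrictions on the control. Suppose that $x$ is confined to a set $X_0$ such that $H(X_0)$ contains an open set $U$ meeting $\Sigma$. Apply (9) with $\Phi=b_0^\circ$, with $L$ from Step 4, and with $\chi\le1$ supported in $U$ and positive somewhere on $\Sigma$. For large $N$, at least $N^{s-1}L^{-s}T_N$ components of $H(M_N)$ lie in $U$, and each of them meets $H(M_N\cap X_0)$. Hence, for some $c>0$, the set $M_N\cap X_0$ has at least $cN^{s-1}$ components with probability tending to one.

## 4 The case of defect one and limiting examples

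For $r=1$ the $a_i$ are nonzero numbers. Put $\alpha=\sum_{a_i>0}a_i\lambda_i$ and $\beta=\sum_{a_i<0}|a_i|\lambda_i$, so that $\varphi'=\alpha-\beta$. Under (3), the set $\Sigma$ is finite and $\{\varphi\ge p\}$ consists of $|\Sigma|/2$ intervals.

**Proposition 5** *If $r=1$ and (3) holds, then*
$$E\,b_0(M_N)\ \longrightarrow\ \frac{|\Sigma|}2+\sum_{x\in\Sigma}\frac{\min\{\alpha(x),\beta(x)\}}{|\alpha(x)-\beta(x)|}.$$

**Proof.** By Step 1, we may work on $\mathbb R$. Each scenario is satisfied on a possibly empty interval $[\ell,\ell']$. The function $G(x,x')=P(\ell\le x,\ \ell'\ge x')$ is $C^1$ near the diagonal, and on the diagonal its partial derivatives are $\alpha$ and $-\beta$. For $x<x'$,
$$G(x',x')-G(x,x')\le P(x<\ell\le x',\ \ell\le\ell')\le G(x',x)-G(x,x).$$
Thus the left endpoint of a nonempty interval has the subprobability density $\alpha$. Likewise, the right endpoint has the subprobability density $\beta$.

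Almost surely, different intervals have no common endpoint. A component of $M_N$ then begins at the left endpoint of an interval precisely if exactly $k_N-1$ other intervals contain that point. Hence
$$E\,b_0(M_N)=\int\alpha(x)\,N\binom{N-1}{k_N-1}\varphi(x)^{k_N-1}(1-\varphi(x))^{N-k_N}\,dx.$$
The factor following $\alpha(x)$ is a beta density evaluated at $\varphi(x)$. This density tends to zero uniformly outside each neighborhood of $p$, and $\alpha$ is integrable. Changing variables near each point of $\Sigma$ gives the limit $\sum_\Sigma\alpha/|\alpha-\beta|$. The assertion follows because $\alpha>\beta$ at exactly half of these points. ∎

The first example replaces the two-point distribution of [9, Example 1] by a sample from a normal distribution.

**Example 1** *Let $\xi$ be standard normal. Suppose that $P(|x-\xi|\le a)\ge p$ defines an interval $M=[-\sigma,\sigma]$ with $\sigma>0$. At both endpoints, the larger of $\alpha,\beta$ is $e^{2a\sigma}$ times the smaller. Proposition 5 gives*
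$$E\,b_0(M_N)\to1+\frac2{e^{2a\sigma}-1}=\coth(a\sigma)>1.$$

Example 2 of [9] shows that a deterministic inequality can destroy connectedness even under the constraint qualification. In the next example, this happens with probability tending to one.

**Example 2** *Let $X=\mathbb R^s$ with $s\ge3$, let $h$ be the identity, and let $\eta$ be nondegenerate normal. Then $r=0$ and $M_N$ is always connected. Add the budget constraint $\sum_ix_i\le b_*$, where $b_*>\min_{x\in M}\sum_ix_i$. Motion in direction $\mathbf 1$ is a deformation retraction of the resulting set onto its intersection with $\{\sum_ix_i=b_*\}$.*

*After translating this hyperplane to the origin, the coordinate functions sum to zero on it and have defect $s-1$. The normal distribution function is smooth and logconcave with positive partial derivatives, and its maximum on the hyperplane exceeds $p$. So (3) holds. By Theorem 3, the set has asymptotically $cN^{s-2}$ components with $c>0$. Thus, although the feasible set of $\min\{\sum_ix_i\mid x\in M_N\}$ is connected, each fixed sublevel set above the true optimal value splits into that order of pieces.*

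The last example shows that positivity of the $\lambda_i$ cannot be omitted from (3).

**Example 3** *Let $s\ge2$, let $\xi$ have the density $\prod_{i\le s}\max\{1-|z_i|,0\}$, and consider $P(\|x-\xi\|_\infty\le1)\ge p$. The defect is $s$. The density is continuous and logconcave, and $\max\varphi=1$. As in Section 3, all parts of (3) hold except positivity of the $\lambda_i$. Almost surely, the origin satisfies every scenario. Hence $M_N$ is star-shaped, and in particular connected, for all $N$.*

## References

[1] S. A. Barannikov, The framed Morse complex and its invariants, *Advances in Soviet Mathematics* **21** (1994), 93–115.

[2] Y. Baryshnikov, Time series, persistent homology and chirality, arXiv:1909.09846.

[3] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, New York, 1976.

[4] M. C. Campi and S. Garatti, A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality, *Journal of Optimization Theory and Applications* **148** (2011), 257–280.

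[5] T. M. Chan, Low-dimensional linear programming with violations, *SIAM Journal on Computing* **34** (2005), 879–893.

[6] M.-K. Chiu, S. Felsner, M. Scheucher, P. Schnider, R. Steiner and P. Valtr, On the average complexity of the $k$-level, *Journal of Computational Geometry* **11** (2020).

[7] K. L. Clarkson, A bound on local minima of arrangements that generalizes the upper bound theorem, *Discrete & Computational Geometry* **10** (1993), 427–433.

[8] C. Defant and N. Kravitz, Loops and regions in hitomezashi patterns, arXiv:2201.03461.

[9] R. Henrion, A note on the connectedness of chance constraints, preprint, Weierstrass Institute, Berlin. See also: On the connectedness of probabilistic constraint sets, *Journal of Optimization Theory and Applications* **112** (2002), 657–663.

[10] Y. Hiraoka and K. Tsunoda, Limit theorems for random cubical homology, *Discrete & Computational Geometry* **60** (2018), 665–687.

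[11] J. Luedtke and S. Ahmed, A sample approximation approach for optimization with probabilistic constraints, *SIAM Journal on Optimization* **19** (2008), 674–699.

[12] R. Marchand, I. Marcovici and P. Siest, Corner percolation with preferential directions, arXiv:2212.04399.

[13] F. Nazarov and M. Sodin, Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions, *Journal of Mathematical Physics, Analysis, Geometry* **12** (2016), 205–278.

[14] G. Pete, Corner percolation on $\mathbb Z^2$ and the square root of 17, *Annals of Probability* **36** (2008), 1711–1747.

[15] L. Polterovich, E. Shelukhin and V. Stojisavljević, Persistence modules with operators in Morse and Floer theory, arXiv:1703.01392.

[16] A. Prékopa, *Stochastic Programming*, Kluwer, Dordrecht, 1995.

[17] Y. Reani and O. Bobrowski, Sharp phase transitions for $k$-fold coverage using Morse theory, arXiv:2510.20329.
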